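\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\uu}{\mathbf u}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\title{\bf Null Controllability at a Degenerate Interior Point\\
with Direction-Dependent Orders of Vanishing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a heat equation on a bounded $C^3$ domain of $\R^N$, $N\ge2$, whose
scalar diffusion coefficient vanishes at a single interior point, to different
orders in different directions. The model is
$|x_1|^{\alpha_1}+\dots+|x_N|^{\alpha_N}$ with all $\alpha_i\ge1$. Let $a$ and $b$
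be the smallest and the largest order. For a control set of positive measure
that stays away from the degenerate point, we prove that the equation is null
controllable in every time if and only if $1/a+1/b>1$, and that it is null
controllable in no time if $1/a+1/b<1$. Thus the order of vanishing may exceed
the usual limit $2$ in all directions but one. When $1/a+1/b>1$, we also find
the exact exponent in the cost of fast controls. The proofs use a spectral
inequality and a complex deformation of the heat semigroup.
\end{abstract}

\section{Introduction}

This paper concerns the null controllability of the equation
\begin{equation}\label{eq}
\begin{cases}
\partial_t\varphi-\Div(w\nabla\varphi)=\chi_\omega f,&\text{in }Q=\Omega\times(0,T),\\
\varphi=0,&\text{on }\partial\Omega\times(0,T),\\
\varphi(0)=\varphi_0,&\text{in }\Omega.
\end{cases}
\end{equation}
Here $N\ge2$, $\Omega\subset\R^N$ is a bounded $C^3$ domain with $0\in\Omega$, the set
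$\omega\subset\Omega$ is measurable with positive measure, $\varphi_0\in L^2(\Omega)$,
and $f\in L^2(Q)$ is the control. The weights of main interest are
\begin{equation}\label{model}
w(x)=\Big(\sum_{i=1}^N|x_i|^{p\alpha_i}\Big)^{1/p},\qquad
0<a=\alpha_1\le\dots\le\alpha_N=b,\qquad p\ge\frac1a .
\end{equation}
They vanish only at the origin, to order $\alpha_i$ along the $i$-th axis, and the
condition on $p$ makes them locally Lipschitz elsewhere. The family contains
$|x|^\alpha$, and it contains $\sum_i|x_i|^{\alpha_i}$ when $a\ge1$.

For uniformly parabolic equations, null controllability goes back to
\cite{FI,LR}; for measurable control sets and Lipschitz coefficients, see
\cite{BM}. In one dimension, the limiting order of a boundary degeneracy is $2$
\cite{ACF,CMV}, and interior degeneracy is treated in \cite{CFM,FM}. In higher
dimensions, Carleman estimates at an interior degenerate point were obtained in
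\cite{LHWY}. Yang, Guo and Zhong \cite{YGZ} then proved null controllability for
$w=|x|^\alpha$, $0<\alpha<2$, from an arbitrary open set away from the origin.
The limiting order is different when the coefficient vanishes on a hypersurface.
For $w=x_2^\alpha$ on a square, null controllability holds in every time if
$\alpha<1$ \cite{YGuZ}, and this fails for $1\le\alpha<2$ when the control stays
away from the degenerate side \cite{YGSZ}. For operators that degenerate to order
$\alpha$ on the boundary, Liu and Wu \cite{LW} proved a spectral inequality with the
sharp exponent $1/(2-\alpha)$.

We ask what replaces the condition $\alpha<2$ of \cite{YGZ} when the order at the
degenerate point depends on the direction. The two obvious candidates are $b<2$ and
$a<2$, and both are wrong. For the weights \eqref{model} and $\dist(0,\omega)>0$, we
show that \eqref{eq} is null controllable in every time if and only if
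\begin{equation}\label{cond}
\frac1a+\frac1b>1 .
\end{equation}
Neither the dimension nor the intermediate orders play a role. For example,
$|x_1|+|x_2|^{100}$ gives null controllability in every time, while
$|x_1|^{3/2}+|x_2|^b$ does so exactly when $b<3$ (for $b\geq 3/2$). Under
\eqref{cond}, the cost of control $K(T)$ satisfies
\[
\log K(T)=T^{-s_*+o(1)}\quad(T\to0),\qquad
s_*=\max\Big\{1,\frac{b-a}{a+b-ab}\Big\}.
\]
So the value $b=2$ marks the point where the cost exponent leaves its classical
value $1$. If $1/a+1/b<1$, null controllability fails in every time. In the case of
equality we prove failure in small time; large times remain open in that case when
$a<b$. The positive results hold for a class of weights defined by inequalities
alone, and they are uniform along the approximations used in \cite{YGZ}. We know of
no earlier result that gives null controllability, from a set away from an isolated
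zero of a scalar coefficient, when the order exceeds $2$ in some direction.

The positive part follows the strategy of Lebeau and Robbiano \cite{LR,Miller}. Away
from the origin we propagate smallness by a theorem of Logunov and Malinnikova
\cite{LM}, in the manner of \cite{BM,LW}. Near the origin, at spectral level
$\lambda$, we remove a flat disc of thickness $\lambda^{-1/(2-a)}$. This is the
boundary-layer scale of \cite{LW}, where a slightly convex weight in the normal
variable is also used. The difficulty here is that $w$ remains small, and varies
rapidly, in a thin region extending beyond the disc. We cross this region with a
Carleman weight that is almost logarithmic in $|x|$ and has a kink on $\{x_1=0\}$.
The local estimate is a quantitative form of H\"ormander's pseudoconvexity argument
\cite{Hormander}, and working with the larger of two weights is an idea of Burq
\cite{Burq}. For the negative part we use Gaussian wave packets, as Koenig
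\cite{Koenig} did for the fractional heat equation. Since the variables do not
separate, we estimate their evolution by the complex distortion method of resonance
theory \cite{Hunziker,SZ}.

Section \ref{S2} sets up the solution spaces and treats the region away from the
origin. Section \ref{S3} constructs the weight function. Section \ref{S4} contains
the Carleman estimate and the spectral inequality. The complex deformation is
carried out in Section \ref{S5}, and the results on observability and
controllability are stated and proved in Section \ref{S6}.

\section{Solution spaces}\label{S2}

\subsection{Solution spaces}

Write $B_r$ for the open ball of radius $r$ about the origin. Let $0<a\le b$ and put
$d(x)=|x_1|+|x|^{b/a}$. We consider weights $w$ that are locally Lipschitz on
$\overline\Omega\setminus\{0\}$ and satisfy, for some $M\ge1$,
\begin{equation}\label{H}
M^{-1}d^{\,a}\le w\le M,\qquad d\,|\nabla w|\le Mw\qquad\text{a.e. in }\Omega .
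\end{equation}

\begin{lemma}\label{Lmodel}
The weights \eqref{model} satisfy \eqref{H}.
\end{lemma}

\begin{proof}
We have $w\ge|x_i|^{\alpha_i}$ for each $i$. Since $\Omega$ is bounded, this gives
$w\ge c\,d^{\,a}$. Since $p\alpha_i\ge1$, it also gives
\[
|\partial_iw|=\alpha_iw^{1-p}|x_i|^{p\alpha_i-1}\le\alpha_iw^{1-1/\alpha_i}
\le Cw^{1-1/a}\le Cw/d .\qedhere
\]
\end{proof}

Let $H^1_0(\Omega;w)$ be the completion of $C_0^\infty(\Omega)$ for the norm
$(\int_\Omega|u|^2+w|\nabla u|^2)^{1/2}$. It is a subspace of $L^2(\Omega)$, because
$w$ is locally bounded below away from the origin. Let $\A=-\Div(w\nabla\,\cdot\,)$
be the nonnegative self-adjoint operator of the closed form
\[
\mathfrak a(u,v)=\int_\Omega w\nabla u\cdot\nabla\bar v\,dx,\qquad u,v\in H^1_0(\Omega;w).
\]
Solutions of \eqref{eq} are given by Duhamel's formula for $e^{-t\A}$. For functions,
$\|\cdot\|$ denotes the $L^2$ norm.

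\begin{lemma}\label{Lhardy}
Assume \eqref{H} with $a<2$. Then $H^1_0(\Omega;w)$ is compactly embedded in
$L^2(\Omega)$. If $u\in H^1_0(\Omega;w)$ is supported in $\{|x_1|\le s\}$, then
\begin{equation}\label{slab}
\|u\|^2\le4Ms^{2-a}\,\mathfrak a(u,u).
\end{equation}
\end{lemma}

\begin{proof}
Let $0\le\beta<\min\{1,2-a\}$. Integrating $\partial_1(x_1|x_1|^{-\beta}|u|^2)$ and
using the Cauchy--Schwarz inequality, we get
\[
(1-\beta)^2\int_\Omega|x_1|^{-\beta}|u|^2\le4\int_\Omega|x_1|^{2-\beta}|\partial_1u|^2
\le4M\int_\Omega|x_1|^{2-a-\beta}w|\nabla u|^2 ,
\]
first for test functions and then by density. The case $\beta=0$ gives \eqref{slab}.
For $\beta>0$ we obtain $\|u\|_{L^2(B_s)}^2\le Cs^\beta\mathfrak a(u,u)$. Compactness
follows from this and Rellich's theorem on $\Omega\setminus\overline{B_s}$.
\end{proof}

For $a<2$, let $(\Phi_i)$ be a real orthonormal basis of eigenfunctions of $\A$, with
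eigenvalues $\lambda_i>0$, and let $E_\lambda$ be the real span of those with
$\lambda_i\le\lambda$. By elliptic regularity, the $\Phi_i$ are of class
$C^1\cap H^2_{\rm loc}$ in $\Omega\setminus\{0\}$.

For any $a$, let $K(T)\in(0,\infty]$ be the best constant in
\begin{equation}\label{obs}
\|e^{-T\A}u\|\le K(T)\Big(\int_0^T\|e^{-t\A}u\|_{L^2(\omega)}^2dt\Big)^{1/2},
\qquad u\in L^2(\Omega).
\end{equation}
It is nonincreasing in $T$, and it is the same for real and for complex data.

\subsection{A property of sums of eigenfunctions}

From here to the end of Section \ref{S4}, we assume \eqref{H} with $a<2$. Replacing
$w(x)$ by $s^{-2}w(sx)$ and $\Omega$ by $\Omega/s$ preserves the eigenvalues and
changes only $M$ in \eqref{H}. We may therefore assume that
$\overline{B_2}\subset\Omega$. Put $\Omega'=\Omega\setminus\overline{B_{1/4}}$. Unless
stated otherwise, the constants $c,C>0$ depend only on $a,b,M,\Omega,\omega$, and
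$X\simeq Y$ means $cY\le X\le CY$.

The next statement is a special case of \cite[Theorem 5.1]{LM}.

\begin{lemma}\label{LLM}
Let $\Div(\mathsf A\nabla W)=0$ in a bounded domain $\mathcal O\subset\R^{N+1}$, where
$\mathsf A$ is symmetric, Lipschitz and uniformly elliptic. Let $E,E'\subset\mathcal O$
lie at distance at least $m>0$ from $\partial\mathcal O$, and let the $N$-dimensional
Hausdorff content of $E$ be at least $m$. Then
\[
\sup_{E'}|\nabla W|\le C\big(\sup_E|\nabla W|\big)^{\vartheta}
\big(\sup_{\mathcal O}|\nabla W|\big)^{1-\vartheta},
\]
where $C$ and $\vartheta\in(0,1)$ depend only on $\mathcal O$, $m$ and the bounds on
$\mathsf A$.
\end{lemma}

\begin{lemma}\label{Louter}
There is $\vartheta\in(0,1)$ such that, for all $\lambda\ge1$, all integers $j\ge0$
and all $u\in E_\lambda$ with $\|u\|=1$,
\[
\|\A^ju\|_{L^2(\Omega')}\le(2j+1)!\,e^{C\sqrt\lambda}\,\|u\|_{L^2(\omega)}^{\vartheta}.
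\]
\end{lemma}

\begin{proof}
Put $W(\cdot,y)=\A^{-1/2}\sinh(y\A^{1/2})u$. This function is entire in $y$, and
\[
\|W(\cdot,y)\|\le|y|e^{|y|\sqrt\lambda},\qquad
\partial_y^2W+\Div(w\nabla W)=0,\qquad \partial_y^{2j+1}W(\cdot,0)=\A^ju .
\]
Extend $W$ across $\partial\Omega$ by odd reflection along the normals. The reflection
is a $C^2$ map whose differential is orthogonal on $\partial\Omega$. Hence, away from
$x=0$, the extension solves a symmetric divergence-form elliptic equation with
Lipschitz coefficients.

Choose $s\in(0,1/4)$ so that $\omega_0=\omega\setminus B_s$ has positive measure. Let
$\widetilde\Omega$ be a small connected neighborhood of $\overline\Omega$, and put
$\mathcal O=(\widetilde\Omega\setminus\overline{B_{s/2}})\times(-2,2)$. This set is
connected because $N\ge2$. Interior estimates give
$\sup_{\mathcal O}|\nabla W|\le e^{C\sqrt\lambda}$. By Chebyshev's inequality, the set
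\[
E=\big\{x\in\omega_0:\ |\omega_0|\,u(x)^2\le2\|u\|_{L^2(\omega)}^2\big\}\times\{0\}
\]
has $N$-dimensional measure at least $|\omega_0|/2$, and $|\nabla W|=|u|$ on $E$.
Lemma \ref{LLM} and $W(\cdot,0)=0$ now give
\[
\|W(\cdot,y)\|_{L^2(\Omega')}\le e^{C\sqrt\lambda}\|u\|_{L^2(\omega)}^\vartheta,
\qquad y\in[-1,1].
\]
By the two-constants theorem in $\{|y|<3\}\setminus[-1,1]$, the same bound holds for
complex $|y|\le1$, with other values of $C$ and $\vartheta$. Cauchy's inequalities at
$y=0$ finish the proof.
\end{proof}

\section{Weight functions}\label{S3}

In this section $a<2\le b$, and $\lambda$ is large in terms of $a,b,M,N$. Define
$L,\delta,r,h$ by
\begin{equation}\label{scales}
L=\log\lambda,\qquad 16M(5\delta)^{2-a}\lambda=1,\qquad r=\delta^{a/b},\qquad
h=\frac\delta r\simeq\lambda^{-\frac{b-a}{b(2-a)}} .
\end{equation}
The flat discs mentioned in the introduction are
\[
D_j=\{x:\ |x_1|<j\delta,\ |x|<jr\},\qquad j=1,\dots,5 .
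\]
Fix a smooth convex function $\psi$ on $[0,\infty)$ with $\psi=3$ on $[0,2]$ and
$\psi(s)=s$ for $s\ge4$. Then $0\le\psi'\le1$ and $\psi(s)\ge s$. The regularized
radius $R(x)=r\psi(|x|/r)$ is $1$-Lipschitz and satisfies $|D^jR|\le CR^{1-j}$ for
$j\le3$.

\begin{lemma}\label{Lcoef}
Almost everywhere in $B_1\setminus D_1$,
\[
\frac{|\nabla w|}{w}\le\frac{C}{|x_1|+hR},\qquad \frac\lambda w\le\frac{C}{(hR)^2}.
\]
\end{lemma}

\begin{proof}
Note that $\lambda\simeq\delta^{a-2}$. If $|x|<r$, then $|x_1|\ge\delta=hR/3$ and
$w\ge\delta^a/M$, so both bounds follow from \eqref{H}. If $|x|\ge r$, then
$R\le4|x|$ and $|x|^{b/a}\ge r^{b/a-1}|x|=h|x|$, which gives the first bound. Since
$b\ge2$, we also have $Mw\ge r^{b-2}|x|^2=\delta^{a-2}h^2|x|^2$, which gives the
second.
\end{proof}

Our Carleman weight is
\begin{equation}\label{eta}
\eta(x)=F(|x_1|,R(x)),\qquad F(s,R)=LR^{1/L}+L^{-3}G(s/R),\qquad G(y)=(y+h)^{1+1/L}.
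\end{equation}
Let $3r\le R\le1$ and $y=s/R\in[-h/2,1]$. Since $r$ and $h$ are comparable to fixed
powers of $\lambda=e^L$,
\begin{equation}\label{G}
R^{1/L}\simeq1,\qquad G'\simeq1,\qquad G''\simeq\frac1{L(y+h)},\qquad
|G'''|\le\frac{C}{(y+h)^2}.
\end{equation}
Differentiating \eqref{eta} and using $|y|\le y+h$, we find
\begin{equation}\label{F}
\begin{gathered}
RF_s\simeq L^{-3},\qquad RF_R=R^{1/L}+O(L^{-3}),\qquad
R^2F_{ss}\simeq\frac{L^{-4}}{y+h},\\
R^2F_{sR}=O(L^{-3}),\qquad R^2F_{RR}=-(1-L^{-1})R^{1/L}+O(L^{-3}).
\end{gathered}
\end{equation}

\begin{lemma}\label{Lwell}
We have $0\le\eta\le CL$ on $\overline{B_1}$, and
$\eta\ge\sup_{D_2}\eta+cL^{-3}h$ on $\overline{B_1}\setminus D_4$.
\end{lemma}

\begin{proof}
The first claim is immediate. By \eqref{F}, $F$ increases in both variables, and so
$\eta\le F(2\delta,3r)$ on $D_2$. If $|x_1|\ge4\delta$, then
$\eta\ge F(4\delta,3r)\ge F(2\delta,3r)+cL^{-3}h$. If $|x|\ge4r$, then
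$\eta\ge F(0,4r)\ge F(0,3r)+c\ge F(2\delta,3r)+c-CL^{-3}h$.
\end{proof}

Outside $D_2$, the weight is touched from below by smooth pseudoconvex functions.

\begin{lemma}\label{Lconvex}
Let $x^*\in B_{1/2}\setminus D_2$, $R_*=R(x^*)$ and $\ell=(|x_1^*|+hR_*)/8$. Then
$B(x^*,\ell)\subset B_1\setminus D_1$, and on this ball $R\simeq R_*$ and
$|x_1|+hR\simeq\ell$. Moreover, there is $\Psi\in C^3(B_1)$ such that $\Psi(0)=0$,
$\|\Psi\|_{C^3}\le C$,
\[
\eta(x^*+\ell z)\ge\eta(x^*)+\frac{\ell}{R_*}\Psi(z)\quad(z\in B_1),\qquad
|\nabla\Psi(0)|\ge cL^{-3},
\]
and, with $\nu=\nabla\Psi(0)/|\nabla\Psi(0)|$,
\[
D^2\Psi(0)\nu\cdot\nu+D^2\Psi(0)e\cdot e\ge cL^{-10}
\quad\text{for every unit vector }e\perp\nu .
\]
\end{lemma}

\begin{proof}
By symmetry we may assume that $x_1^*\ge0$.

\emph{Step 1.} We have $\ell\le R_*/4\le1/8$, so the ball lies in $B_1$. If
$|x^*|\ge2r$, then $R_*\le2|x^*|$ and $\ell\le|x^*|/2$. Otherwise $x_1^*\ge2\delta$
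and $hR_*=3\delta$, so $\ell\le x_1^*/2$. In both cases the ball misses $D_1$. On the
ball,
\[
\tfrac34R_*\le R\le\tfrac54R_*,\qquad 6\ell\le x_1+hR\le|x_1|+hR\le10\ell .
\]
In particular, $y=x_1/R$ lies in $[-h/2,1]$ and $y+h\simeq\ell/R_*$.

\emph{Step 2.} Put $\eta_+(x)=F(x_1,R(x))$. On the ball, $\eta_+$ is smooth and
$\eta_+\le\eta$, with equality at $x^*$. Define
\[
\Psi(z)=\frac{R_*}{\ell}\big(\eta_+(x^*+\ell z)-\eta_+(x^*)\big).
\]
For $1\le j\le3$ we have $|D^j(LR^{1/L})|+|D^j(x_1/R)|\le CR^{-j}$. Together with
\eqref{G}, this gives $|D^j\eta_+|\le CR_*^{-1}\ell^{1-j}$, and hence
$\|\Psi\|_{C^3}\le C$. Since $\partial_1R(x^*)\ge0$, we have
$\partial_1\Psi(0)\ge R_*F_s\ge cL^{-3}$. It follows that $\nu_1\ge cL^{-3}$ as well.

\emph{Step 3.} At $x^*$, for $\xi\in\R^N$,
\begin{align*}
D^2\eta_+\xi\cdot\xi
&=F_RD^2R\,\xi\cdot\xi+F_{RR}(\nabla R\cdot\xi)^2
 +2F_{sR}\xi_1(\nabla R\cdot\xi)+F_{ss}\xi_1^2\\
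&\ge F_RD^2R\,\xi\cdot\xi+\Big(F_{RR}-\frac{2F_{sR}^2}{F_{ss}}\Big)(\nabla R\cdot\xi)^2
 +\frac12F_{ss}\xi_1^2 .
\end{align*}
By \eqref{F}, for large $L$,
\[
R^2\Big(F_{RR}-\frac{2F_{sR}^2}{F_{ss}}\Big)\ge-R^{1/L}+cL^{-1}-CL^{-2}\ge-RF_R .
\]
Therefore
\[
D^2\eta_+\ge F_R\,\Gamma+\tfrac12F_{ss}\,e_1\otimes e_1,\qquad
\Gamma=D^2R-R^{-1}\nabla R\otimes\nabla R .
\]
The matrix $\Gamma$ has the eigenvalue $\psi'/|x^*|\ge0$ in the $N-1$ tangential
directions. Its radial eigenvalue is $\psi''/r-\psi'^2/R_*\ge-\psi'/|x^*|$. So the sum
of any two eigenvalues is nonnegative, and $\Gamma$ has nonnegative trace on every
two-dimensional subspace. Consequently
\[
D^2\Psi(0)\nu\cdot\nu+D^2\Psi(0)e\cdot e\ge\tfrac12R_*\ell F_{ss}\nu_1^2
\ge cL^{-4}L^{-6}.\qedhere
\]
\end{proof}

\begin{remark}
The kink of $\eta$ keeps $\nu_1$ away from zero on $\{x_1=0\}$. This is why convexity
in the single variable $x_1$ yields strict pseudoconvexity in every dimension.
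\end{remark}

\section{Carleman estimate}\label{S4}

We work with functions of class $C^1\cap H^2_{\rm loc}$ that take values in the real
sequence space $l^2$, whose norm is written $|\cdot|$. The following interior
estimate will be used several times.

\begin{lemma}\label{Lint}
If $|\Delta U|\le C_0(\mu|\nabla U|+\mu^2|U|)$ in $B(z,1/\mu)$, then
\[
|U(z)|^2+\mu^{N-2}\int_{B(z,1/(2\mu))}|\nabla U|^2
\le C(C_0,N)\,\mu^N\int_{B(z,1/\mu)}|U|^2 .
\]
\end{lemma}

\begin{proof}
By scaling, take $\mu=1$. Then $\Delta|U|^2\ge|\nabla U|^2-C|U|^2$. Integration
against a cut-off function bounds the gradient term. The function
$|U(x)|^2\cosh(\sqrt C\,y)$ is subharmonic in $(x,y)$, and the mean value inequality
bounds $|U(z)|^2$.
\end{proof}

\subsection{A local Carleman estimate}\label{S41}

Fix $C_0\ge1$. In this subsection, constants depend only on $C_0$ and $N$, and
$\kappa>0$ is small in terms of $C_0$ and $N$. Let $\Psi\in C^3(B_1)$ satisfy
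$\Psi(0)=0$ and
\begin{equation}\label{A1}
\|\Psi\|_{C^3}\le C_0,\qquad|\nabla\Psi(0)|\ge\kappa,\qquad
D^2\Psi(0)\nu\cdot\nu+D^2\Psi(0)e\cdot e\ge\kappa
\end{equation}
for all unit vectors $e\perp\nu=\nabla\Psi(0)/|\nabla\Psi(0)|$. On $B_1$ consider
\[
P=\Delta+Y(z)\cdot\nabla+V(z)S,
\]
where $Y$ is a real vector field, $V$ is a real Lipschitz function, and $S$ is a
bounded operator on $l^2$. We assume that
\begin{equation}\label{A2}
\begin{gathered}
\kappa^{-10}\le\mu\le e^{1/\kappa},\qquad|Y|\le C_0,\qquad|V|+|\nabla V|\le\kappa^5\mu^2,\\
\|S\|\le1,\qquad\|SS^*-S^*S\|\le\mu^{-1}.
\end{gathered}
\end{equation}
Define
\[
H=D^2\Psi(0)-\frac\kappa4I,\qquad\sigma(z)=\nabla\Psi(0)\cdot z+\frac12Hz\cdot z,\qquad
\rho=\kappa^{-2}\mu^{-1/2}\le\kappa^3 .
\]
On $B_{4\rho}$, with $n=\nabla\sigma/|\nabla\sigma|$, Taylor's formula gives
\begin{equation}\label{taylor}
\sigma\le\Psi-\frac\kappa{16}|z|^2,\qquad\frac\kappa2\le|\nabla\sigma|\le C,\qquad
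|n-\nu|\le C\kappa^2 .
\end{equation}
Let $Z\in H^2$ have compact support in $B_{4\rho}$. Put $v=e^{\mu\sigma}Z$ and
$V_0=V(0)$, and let $S_1,S_2$ be the symmetric and antisymmetric parts of $S$. Then
$e^{\mu\sigma}(\Delta+V_0S)Z=P_1v+P_2v$, where
\[
P_1v=\Delta v+\mu^2|\nabla\sigma|^2v+V_0S_1v,\qquad
P_2v=-2\mu\nabla\sigma\cdot\nabla v-\mu(\Delta\sigma)v+V_0S_2v .
\]

\subsubsection{Computations}

The mixed terms in $(P_1v,P_2v)$ vanish. Indeed,
$(\Delta v+\mu^2|\nabla\sigma|^2v,S_2v)=0$ by antisymmetry, and
\[
\big(S_1v,\,2\nabla\sigma\cdot\nabla v+(\Delta\sigma)v\big)
=\int\Div\big(\langle S_1v,v\rangle\nabla\sigma\big)=0 .
\]
Since $\Delta\sigma$ is constant, integration by parts in the other terms yields
\begin{equation}\label{comm}
2(P_1v,P_2v)=4\mu\int H\nabla v\cdot\nabla v
+4\mu^3\int(Hn\cdot n)|\nabla\sigma|^2|v|^2+2V_0^2(S_1v,S_2v).
\end{equation}
We shall also use
\begin{gather}
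\int\big(|\nabla v|^2-\mu^2|\nabla\sigma|^2|v|^2\big)=-(P_1v,v)+V_0(S_1v,v),\label{mult}\\
4|(S_1v,S_2v)|=\big|\|Sv\|^2-\|S^*v\|^2\big|\le\mu^{-1}\|v\|^2 .\label{normal}
\end{gather}

\subsubsection{Estimations}

Put $m=H\nu\cdot\nu-\kappa/4$. By \eqref{A1} and \eqref{taylor}, on $B_{4\rho}$ we
have $Hn\cdot n-m\ge\kappa/8$, and $He\cdot e+m\ge\kappa/8$ for all unit vectors
$e\perp n$. Splitting $\xi\in\R^N$ along $n$ and $n^\perp$, we get
\[
H\xi\cdot\xi+m|\xi|^2\ge\frac\kappa{16}|\xi|^2-\frac C\kappa(\xi\cdot n)^2 .
\]
In \eqref{comm}, add $4\mu m$ times the left side of \eqref{mult} and subtract
$4\mu m$ times its right side. With \eqref{normal} and $|V_0|\le\kappa^5\mu^2$, this
gives
\begin{equation}\label{lower}
\begin{split}
2(P_1v,P_2v)\ge{}&c\kappa\mu\|\nabla v\|^2+c\kappa^3\mu^3\|v\|^2\\
&-C\kappa^{-1}\mu\|n\cdot\nabla v\|^2-C\mu\|P_1v\|\|v\|-C\kappa^5\mu^3\|v\|^2 .
\end{split}
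\end{equation}
The definition of $P_2$ shows that
$\kappa\mu\|n\cdot\nabla v\|\le\|P_2v\|+C\kappa^5\mu^2\|v\|$. Since
$\mu\ge\kappa^{-10}$, it follows that
\[
\kappa^{-1}\mu\|n\cdot\nabla v\|^2\le C\kappa^7\big(\|P_2v\|^2+\mu^3\|v\|^2\big).
\]
Likewise $C\mu\|P_1v\|\|v\|\le\|P_1v\|^2+C\kappa^{10}\mu^3\|v\|^2$. Adding
$\|P_1v\|^2+\|P_2v\|^2$ to \eqref{lower}, we obtain, for small $\kappa$,
\[
\|P_1v+P_2v\|^2\ge c\kappa^3\big(\mu\|\nabla v\|^2+\mu^3\|v\|^2\big)
\ge c\kappa^3\int e^{2\mu\sigma}\big(\mu|\nabla Z|^2+\mu^3|Z|^2\big).
\]
Finally, on $B_{4\rho}$ we have $|Y|^2\le C\kappa^{10}\mu$ and
$|V-V_0|^2\le16\rho^2\kappa^{10}\mu^4=16\kappa^6\mu^3$. So the difference between $P$
and $\Delta+V_0S$ can be absorbed, and we have proved the following estimate.

\begin{theorem}\label{Tcarl}
Assume \eqref{A1} and \eqref{A2}, with $\kappa$ small in terms of $C_0$ and $N$. Then
every $Z\in H^2$ with compact support in $B_{4\rho}$ satisfies
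\[
\kappa^3\int e^{2\mu\sigma}\big(\mu|\nabla Z|^2+\mu^3|Z|^2\big)
\le C\int e^{2\mu\sigma}|PZ|^2 .
\]
\end{theorem}

\begin{corollary}\label{Cmax}
Under the same assumptions, if $PU=0$ and $e^{\mu\Psi}|U|\le|U(0)|$ in $B_1$, then
$U(0)=0$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{Tcarl} to $\zeta U$, where $\zeta\in C_0^\infty(B_{3\rho})$ equals
$1$ on $B_{2\rho}$ and $|D^j\zeta|\le C\rho^{-j}$ for $j\le2$. Lemma \ref{Lint}
applies to $U$ on balls of radius $1/\mu\le\rho$, and $e^{\mu\sigma}$ varies by a
bounded factor on each such ball. Hence
\[
\kappa^3\mu^{3-N}|U(0)|^2
\le C\rho^{-4}\int_{B_{3\rho}\setminus B_{2\rho}}e^{2\mu\sigma}\big(|U|^2+|\nabla U|^2\big)
\le C\mu^4\int_{B_{4\rho}\setminus B_\rho}e^{2\mu\sigma}|U|^2 .
\]
By \eqref{taylor} and $\mu\kappa\rho^2=\kappa^{-3}$, the last integral is at most
$Ce^{-\kappa^{-3}/8}|U(0)|^2$. Since $\mu\le e^{1/\kappa}$ and $\kappa$ is small, this
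forces $U(0)=0$.
\end{proof}

\subsection{Spectral inequality}

\begin{theorem}\label{Tspec}
Let $w$ satisfy \eqref{H} with $a<2$, let $\omega\subset\Omega$ have positive measure,
and put
\[
\gamma=\max\Big\{\frac12,\frac{b-a}{b(2-a)}\Big\}.
\]
There is $C$, depending only on $a,b,M,\Omega,\omega$, such that
\[
\|u\|\le\exp\big(C\lambda^\gamma(\log\lambda)^{112}\big)\|u\|_{L^2(\omega)}
\qquad\text{for all }\lambda\ge2,\ u\in E_\lambda .
\]
\end{theorem}

\begin{proof}
If $b<2$, then \eqref{H} also holds with $b=2$ and a larger $M$, and $\gamma=1/2$ in
both cases. So we may assume that $b\ge2$. Since $E_\lambda$ increases with
$\lambda$, we may also assume that $\lambda$ is large. We use the notation of Section
\ref{S3}, normalize $\|u\|=1$, and set
\[
\kappa=L^{-11},\qquad\tau=8\kappa^{-10}h^{-1}\simeq\lambda^\gamma L^{110}.
\]

\emph{Step 1. An elliptic system.} For $j\ge0$ put
\[
s_j=\min\Big\{1,\sqrt{(j+1)/\tau}\Big\},\qquad c_0=1,\qquad
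c_{j+1}=\frac{c_j}{2\lambda s_j}.
\]
Since $\tau^i/i!\le e^\tau$ for all $i$, we have
\begin{equation}\label{cj}
c_j\le e^{\tau/2}(2\lambda)^{-j}.
\end{equation}
Define $\uu=(c_j\A^ju)_{j\ge0}$. By \eqref{cj}, this is a finite sum of
eigenfunctions multiplied by fixed vectors of $l^2$. It satisfies $|u|\le|\uu|$ and
\begin{equation}\label{system}
-\Div(w\nabla\uu)=2\lambda S\uu,\qquad(S\xi)_j=s_j\xi_{j+1}.
\end{equation}
Clearly $\|S\|\le1$. The operator $SS^*-S^*S$ is diagonal with entries
$s_j^2-s_{j-1}^2$, where $s_{-1}=0$, so its norm is at most $1/\tau$.

\emph{Step 2. The flat disc.} Take $\zeta\in C_0^\infty(D_5)$ with $\zeta=1$ on $D_4$
and $|\nabla\zeta|\le C/\delta$. By \eqref{slab}, \eqref{scales}, and \eqref{system}
tested with $\zeta^2\uu$,
\[
4\lambda\|\zeta\uu\|^2\le\int w|\nabla(\zeta\uu)|^2
\le\int w|\nabla\zeta|^2|\uu|^2+2\lambda\|\zeta\uu\|^2 .
\]
Thus
\begin{equation}\label{disc}
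\|\uu\|_{L^2(D_4)}\le C\delta^{-1}\sup_{D_5\setminus D_4}|\uu| .
\end{equation}

\emph{Step 3. Location of the maximum.} Let $x^*$ maximize $e^{\tau\eta}|\uu|$ over
the compact set $\overline{B_1}\setminus D_1$. We claim that $|x^*|\ge1/2$ or
$\uu(x^*)=0$.

Suppose first that $x^*\in D_2$. The ball $B(x^*,\delta/2)$ lies in $D_4$, and on it
$d\ge c\delta$. So $|\Delta\uu|\le C\delta^{-1}|\nabla\uu|+C\delta^{-2}|\uu|$ there.
Lemma \ref{Lint}, \eqref{disc} and Lemma \ref{Lwell} give
\[
|\uu(x^*)|\le C\delta^{-1-N/2}\sup_{D_5\setminus D_4}|\uu|
\le C\delta^{-1-N/2}e^{-c\tau hL^{-3}}|\uu(x^*)|\le e^{CL-cL^{107}}|\uu(x^*)| .
\]
Hence $\uu(x^*)=0$.

Suppose next that $x^*\in B_{1/2}\setminus D_2$. Take $\ell,R_*,\Psi$ from Lemma
\ref{Lconvex}, and put
\[
U(z)=\uu(x^*+\ell z),\qquad\mu=\tau\ell/R_*\in[\kappa^{-10},\tau].
\]
Then \eqref{A1} holds for large $\lambda$, and $e^{\mu\Psi}|U|\le|U(0)|$ in $B_1$ by
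the choice of $x^*$. Equation \eqref{system} becomes $PU=0$, with
$Y=\ell\nabla w/w$ and $V=2\lambda\ell^2/w$ evaluated at $x^*+\ell z$. Note that
$\nabla_zV=-VY$. By Lemma \ref{Lcoef},
\[
|Y|\le C,\qquad|V|+|\nabla_zV|\le\frac{C\ell^2}{(hR_*)^2}=\frac{C\mu^2}{(\tau h)^2}
\le\kappa^5\mu^2 .
\]
Since $\mu\le\tau\le e^{CL}\le e^{1/\kappa}$, all of \eqref{A2} holds. Corollary
\ref{Cmax} gives $\uu(x^*)=0$, and the claim is proved.

\emph{Step 4. Conclusion.} By the claim and the bound $0\le\eta\le CL$,
\[
\sup_{B_1\setminus D_1}|\uu|\le e^{C\tau L}\sup_{1/2\le|x|\le1}|\uu| .
\]
We bound the right side by Lemma \ref{Lint} with $\mu=\sqrt\lambda$, and we use
\eqref{disc} on $D_1$. This yields
\[
1\le\|\uu\|\le e^{C_1\tau L}\|\uu\|_{L^2(\Omega')}
\le e^{C_1\tau L}\sum_{j\ge0}c_j\|\A^ju\|_{L^2(\Omega')} .
\]
By \eqref{cj} and $\|\A^ju\|\le\lambda^j$, the terms with $j>J$ contribute at most
$e^{C_1\tau L+\tau/2}2^{-J}$. This is at most $1/2$ for a suitable integer
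$J\simeq\tau L$. To the remaining terms we apply \eqref{cj} and Lemma \ref{Louter}.
As $\sqrt\lambda\le C\tau$, we get
\[
\tfrac12\le e^{CJ\log J}\|u\|_{L^2(\omega)}^\vartheta,\qquad
J\log J\le C\lambda^\gamma L^{112}.\qedhere
\]
\end{proof}

\begin{remark}
The power of the logarithm has not been optimized. The exponent $\gamma$ equals $1/2$
exactly when $b\le2$, and $\gamma<1$ exactly when \eqref{cond} holds. As
$b\to\infty$, it tends to the exponent $1/(2-a)$ of \cite{LW}.
\end{remark}

\section{Complex deformation}\label{S5}

In this section $w$ is given by \eqref{model} and $\dist(0,\omega)>0$. Fix
$r_0\in(0,1/2)$ with $\overline{B_{2r_0}}\subset\Omega\setminus\omega$. The letter $r$
now denotes a free parameter, and constants depend only on $N$, $p$ and the
$\alpha_i$. Jensen's inequality for the spectral measure of $\A$ gives
\begin{equation}\label{jensen}
\|e^{-T\A}u\|\ge\|u\|\exp\big(-T\mathfrak a(u,u)/\|u\|^2\big),\qquad
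0\ne u\in H^1_0(\Omega;w).
\end{equation}
We therefore look for data of small energy whose evolution is very small on $\omega$.

\begin{theorem}\label{Tlower}
Let $a<2$. For all $T>0$, $0<r\le r_0$ and $k\ge8/r$,
\begin{equation}\label{Klower}
K(T)\ge cT^{-1/2}\exp\big(ckr-CT(k^{2-a}+k^2r^b)\big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1. The deformed operator.} Fix $\zeta\in C_0^\infty(B(e_N,1/2))$ with
$0\le\zeta\le1$ and $\zeta=1$ on $B(e_N,1/4)$. Put $\zeta_r(x)=\zeta(x/r)$ and
$B=B(re_N,r/2)$. For small $\theta\in\mathbb C$, let
\[
X_\theta(x)=x+\theta r\zeta_r(x)e_N,\qquad
J_\theta=\det DX_\theta=1+\theta(\partial_N\zeta)(x/r).
\]
On $B$ we have $x_N>r/2$, so
$(x_N+\theta r\zeta_r)^{pb}=x_N^{pb}(1+O(|\theta|))$. Hence \eqref{model}, with
principal branches, defines $w_\theta=w\circ X_\theta$ as a holomorphic function of
$\theta$, and $w_\theta=w\,(1+O(|\theta|))$. Outside $B$ we have $w_\theta=w$. On
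$H^1_0(\Omega;w)$ define
\[
\mathfrak a_\theta(u,v)=\int_\Omega w_\theta J_\theta\,(DX_\theta^{\top}DX_\theta)^{-1}
\nabla(J_\theta^{-1/2}u)\cdot\nabla(J_\theta^{-1/2}\bar v)\,dx .
\]
We have $|\nabla J_\theta|\le C|\theta|/r$, and $w\le Cr^a$ on $B$. So there is
$\theta_0\in(0,1/2)$, independent of $r$, such that for $|\theta|<2\theta_0$
\[
|\mathfrak a_\theta(v,v)-\mathfrak a(v,v)|
\le C|\theta|\int_Bw\big(|\nabla v|^2+r^{-2}|v|^2\big)
\le\frac12\mathfrak a(v,v)+Cr^{a-2}\|v\|^2 .
\]
The $\mathfrak a_\theta$ are thus closed sectorial forms with a common domain, and
they depend holomorphically on $\theta$. For such a family, the semigroups
$e^{-t\A_\theta}$ of the associated operators are holomorphic in $\theta$ for each
$t>0$ \cite[Theorems VII.4.2 and IX.2.6]{Kato}. The last display also gives
\begin{equation}\label{semigroup}
\|e^{-t\A_\theta}\|\le e^{Ctr^{a-2}}\le e^{Ctk^{2-a}} .
\end{equation}
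For real $\theta$, the map $X_\theta$ is a diffeomorphism of $\Omega$ that maps $B$
onto itself and fixes every point outside $B$. In that case
$\mathcal U_\theta v=J_\theta^{1/2}\,v\circ X_\theta$ is unitary on $L^2(\Omega)$ and
preserves $H^1_0(\Omega;w)$. A change of variables gives
$\A_\theta=\mathcal U_\theta\A\,\mathcal U_\theta^{-1}$.

\emph{Step 2. The wave packet.} Write $x=(x',x_N)$ and $y=x_N/r-1$. Fix a nonzero
function $g\in C_0^\infty(\{|x'|<1\})$, and $g_1\in C_0^\infty(-3/4,3/4)$ with $g_1=1$
on $[-1/2,1/2]$. Put
\[
u_\theta(x)=J_\theta^{1/2}g(kx')\,g_1(y)
\exp\Big(kr\big[i(y+\theta\zeta_r)-(y+\theta\zeta_r)^2\big]\Big).
\]
This function is supported in $B_{2r}$ and is holomorphic in $\theta$. For real
$\theta$ it equals $\mathcal U_\theta u_0$, because $g_1(y)=1$ on $B$.

On the support of $u_0$ we have $w\le C(k^{-a}+r^b)$ and
$|\nabla u_0|\le Cke^{-kry^2}$. Hence
\begin{equation}\label{energy}
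\|u_0\|^2\simeq k^{1-N}r(kr)^{-1/2},\qquad
\mathfrak a(u_0,u_0)\le C(k^{2-a}+k^2r^b)\|u_0\|^2 .
\end{equation}
At $\theta=i\theta_0$, the real part of the exponent is
\[
kr\big(-\theta_0\zeta_r-y^2+\theta_0^2\zeta_r^2\big)
\le-kr\big(y^2+\tfrac12\theta_0\zeta_r\big).
\]
On the support, $|x'|\le r/8$, so either $|y|\ge1/8$ or $\zeta_r=1$. The real part is
therefore at most $-ckr$. Comparing with \eqref{energy} and decreasing $c$, we obtain
\begin{equation}\label{small}
\|u_{i\theta_0}\|\le Ce^{-ckr}\|u_0\| .
\end{equation}

\emph{Step 3. Analytic continuation.} Fix $t>0$. For real $\theta$ we have
$e^{-t\A_\theta}u_\theta=\mathcal U_\theta e^{-t\A}u_0$. Since $\omega$ misses $B$, it
follows that
\[
e^{-t\A_\theta}u_\theta=e^{-t\A}u_0\quad\text{on }\omega .
\]
The left side is holomorphic in $\theta$ with values in $L^2(\omega)$, so the identity
persists at $\theta=i\theta_0$. By \eqref{semigroup} and \eqref{small},
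\[
\|e^{-t\A}u_0\|_{L^2(\omega)}\le Ce^{-ckr+Ctk^{2-a}}\|u_0\| .
\]
Inserting this bound, \eqref{jensen} and \eqref{energy} in \eqref{obs} proves
\eqref{Klower}.
\end{proof}

The remaining case is elementary.

\begin{lemma}\label{Lbig}
If $a\ge2$, then $K(T)=\infty$ for every $T>0$.
\end{lemma}

\begin{proof}
Take $g\in C_0^\infty(B_1)$ with $\|g\|=1$, and put $v_r=r^{-N/2}g(\cdot/r)$ for
$r\le r_0$. Then $\mathfrak a(v_r,v_r)\le Cr^{a-2}\le C$, so
$\|e^{-T\A}v_r\|\ge e^{-CT}$ by \eqref{jensen}. For each $t$, the functions
$e^{-t\A}v_r$ are bounded in $H^1_0(\Omega;w)$ and tend weakly to zero as $r\to0$. By
Rellich's theorem on $\Omega\setminus\overline{B_{r_0}}$, they tend to zero in
$L^2(\omega)$. By dominated convergence, the integral in \eqref{obs} tends to zero.
\end{proof}

\section{Observability inequality}\label{S6}

We use the Lebeau--Robbiano argument in the following form; see
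\cite[Theorem 2.2]{Miller}, and \cite{NTTV} for the dependence of the constants. Let
$0<\beta<1$, and suppose that $\|u\|\le e^{C_0\lambda^\beta}\|u\|_{L^2(\omega)}$ for
all $\lambda\ge1$ and $u\in E_\lambda$. Then
\begin{equation}\label{LRM}
K(T)\le C\exp\big(CT^{-\beta/(1-\beta)}\big)\quad\text{for all }T>0,\qquad
C=C(C_0,\beta).
\end{equation}

\begin{theorem}\label{Tmain}
Let $N\ge2$, let $\Omega\subset\R^N$ be a bounded $C^3$ domain containing $0$, and let
$\omega\subset\Omega$ have positive measure. Let $0<a\le b$ satisfy $1/a+1/b>1$, and
put
\[
s_*=\max\Big\{1,\frac{b-a}{a+b-ab}\Big\}.
\]
\begin{enumerate}
\item[(i)] If $w$ satisfies \eqref{H}, then for every $s>s_*$ we have
$K(T)\le C\exp(CT^{-s})$ for all $T>0$. The constant $C$ depends only on
$s,a,b,M,\Omega,\omega$.
\item[(ii)] If $w$ is given by \eqref{model} and $\dist(0,\omega)>0$, then
\[
\lim_{T\to0}\frac{\log\log K(T)}{\log(1/T)}=s_* .
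\]
In particular, the exponent $\gamma$ in Theorem \ref{Tspec} cannot be lowered in this
case.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypothesis implies $a<2$, $\gamma<1$ and $\gamma/(1-\gamma)=s_*$. By Theorem
\ref{Tspec}, the estimate \eqref{LRM} applies with every $\beta\in(\gamma,1)$. This
proves (i), and by Lemma \ref{Lmodel} it gives the upper bound in (ii).

For the lower bound, let $T$ be small. In \eqref{Klower}, first take $r=r_0$ and let
$k$ be a small fixed multiple of $1/T$. This gives $\log K(T)\ge c/T$. If $b>a$, we
may also take $r=k^{-a/b}$ for any large $k$, which gives
\begin{equation}\label{Kk}
K(T)\ge cT^{-1/2}\exp\big(ck^{1-a/b}-CTk^{2-a}\big).
\end{equation}
The two exponents are related by
\begin{equation}\label{gap}
(2-a)-\Big(1-\frac ab\Big)=a\Big(\frac1a+\frac1b-1\Big).
\end{equation}
This number is positive, so we can choose $k$ with $2CTk^{2-a}=ck^{1-a/b}$, and
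$k\to\infty$ as $T\to0$. Then $\log K(T)\ge cT^{-(b-a)/(a+b-ab)}$, and the limit
follows. A spectral inequality with an exponent smaller than $\gamma$ would contradict
this limit, by \eqref{LRM}.
\end{proof}

Equation \eqref{eq} is null controllable in time $T$ when every
$\varphi_0\in L^2(\Omega)$ can be steered to $\varphi(T)=0$ by some $f\in L^2(Q)$. By
duality this is equivalent to $K(T)<\infty$, and $K(T)$ is then the cost of control.

\begin{corollary}\label{Cmain}
Let $\Omega$ and $\omega$ be as in Theorem \ref{Tmain}, with $\dist(0,\omega)>0$, and
let $w$ be any weight of the form \eqref{model}.
\begin{enumerate}
\item[(i)] If $1/a+1/b>1$, then \eqref{eq} is null controllable in every time $T>0$.
\item[(ii)] If $1/a+1/b=1$, there is $T_0>0$, independent of $\Omega$ and $\omega$,
such that \eqref{eq} is not null controllable in any time $T<T_0$.
\item[(iii)] If $1/a+1/b<1$, then \eqref{eq} is not null controllable in any time
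$T>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{Tmain} and Lemma \ref{Lmodel}. In (ii) and (iii),
Lemma \ref{Lbig} covers $a\ge2$. If $a<2$, then $b>2>a$, and Theorem \ref{Tlower}
gives \eqref{Kk} for all $T>0$ and all large $k$. Let $k\to\infty$ and use
\eqref{gap}. We get $K(T)=\infty$ for every $T$ in case (iii), and for $T<T_0=c/C$ in
case (ii).
\end{proof}

\begin{remark}
The approximate weights $w_\varepsilon=\psi_\varepsilon^\alpha$ of \cite{YGZ} have
$\psi_\varepsilon\ge|x|$ and $|\nabla\psi_\varepsilon|\le C$. They therefore satisfy
\eqref{H} with $a=b=\alpha$ and with $M$ independent of $\varepsilon$. For
$0<\alpha<2$, Theorem \ref{Tmain}(i) shows that the approximate equations themselves
are null controllable at a cost bounded uniformly in $\varepsilon$. The same holds for
$w+\varepsilon$, $0<\varepsilon<1$, whenever \eqref{H} and \eqref{cond} hold.
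\end{remark}

\begin{remark}
For $|x|^\alpha$ with $\alpha>0$, the condition $\alpha<2$ coincides with the
Muckenhoupt condition $A_{1+2/N}$ used in \cite{YGZ}. For the weights \eqref{model},
that condition is neither necessary nor sufficient. Take $N=3$. The weight
$|x_1|+x_2^4+x_3^4$ satisfies \eqref{cond}, although $w^{-3/2}$ is not integrable at
the origin. The weight $|x_1|^{5/4}+|x_2|^{5/4}+x_3^6$ falls under Corollary
\ref{Cmain}(iii), although it satisfies the $A_{5/3}$ condition on cubes in $\Omega$.
Indeed, $w^{4/5}$ is Lipschitz on $\Omega$. So on a cube of side $s$, either $w$ is
comparable to a constant or $w\le Cs^{5/4}$. In the second case it suffices to note
that the mean of $w^{-3/2}\le C(|x_1|+|x_2|)^{-15/8}$ is at most $Cs^{-15/8}$.
\end{remark}

\end{document}
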